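\documentclass{article}
\usepackage{palatino,fullpage}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\exc}{\textsf{exc}}

\title{Warm Starts Reverse the Ranking of Push-Relabel's Selection Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davies, Vassilvitskii and Wang showed that Push-Relabel, seeded with a predicted flow of error $\eta$, finishes in $O(\eta n^2)$ operations. They attribute this bound to the gap relabeling heuristic. Fast implementations make two further choices: they periodically recompute all heights, and they always select the highest active node. We ask which of these choices let the algorithm profit from a good prediction, and we determine the worst case up to constant factors for every $2\le\eta\le n$. Gap relabeling has no effect on it. With global relabeling, the cost, measured in discharges and height recomputations, is $\Theta(\eta n)$ for lowest-label selection, $\Theta(\eta^2n)$ for FIFO selection, and $\Theta(\eta n^2)$ for highest-label selection. This reverses the order of the classical bounds. Lowest-label selection is optimal among all rules, and it gives a warm-started Push-Relabel with running time $O(\eta m)$. Highest-label selection is quadratic already at $\eta=2$, and no tie-breaking rule or schedule of global relabelings brings it below order $n^{3/2}$. Our networks also show that the classical bounds for highest-label and FIFO selection remain tight when both heuristics are used.
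\end{abstract}

\section{Introduction}

Maximum flow is often solved many times on similar networks, for instance on consecutive frames of a video. It is then natural to start from a predicted flow. Davies, Vassilvitskii and Wang~\cite{DVW} showed how to do this for the Push-Relabel algorithm of Goldberg and Tarjan~\cite{GT}. For a network with $n$ nodes and $m$ edges and a prediction with error $\eta$, they prove a bound of $O(\eta n^2)$. They offer this bound as a theoretical explanation of the \emph{gap relabeling} heuristic.

Their analysis allows active nodes to be selected in any order, and it makes no use of the other standard heuristic, \emph{global relabeling}. Their experiments follow established practice~\cite{CG} by combining both heuristics with highest-label selection. That practice was developed for cold starts, where it agrees with the theory. Highest-label selection takes time $O(n^2\sqrt m)$~\cite{CM}, FIFO selection takes $O(n^3)$, and lowest-label selection falls under the generic bound $O(n^2m)$~\cite{GT}.

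We ask whether the same choices are right when the starting point is nearly optimal. In the worst case they are not. Global relabeling replaces a factor $n$ by a factor $\eta$ for lowest-label and FIFO selection, but it gains nothing for highest-label selection. Gap relabeling changes none of the bounds. Thus the bound of~\cite{DVW} is tight for the combination used in their experiments, while a different selection rule improves it by a factor of $n$ on sparse networks.

\subsection{Preliminaries}

\textbf{Flows and predictions.} The network $G=(V,E)$ is connected and has integral capacities, a source $s$ and a sink $t$. For a pre-flow $f$, we write $G_f$ for the residual graph, $c_f(u,v)$ for residual capacities, and $\exc_f(u)$ for the excess of a node $u\notin\{s,t\}$. The pre-flow is \emph{cut-saturating} if $s$ cannot reach $t$ in $G_f$. Its error in the sense of~\cite{DVW} is then its total excess $\eta$. We use the standard fact that every node with excess can reach $s$ in $G_f$~\cite{GT}.

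An arbitrary prediction with error $\eta$ is handled in~\cite[Section 3]{DVW} by solving a constant number of instances of this kind. Each has $O(n)$ nodes, $O(m)$ edges and total excess $O(\eta)$. We therefore take the input to be a cut-saturating pre-flow with $\eta\ge1$.

\medskip\noindent
\textbf{Push-Relabel.} Heights $h:V\to\{0,\dots,n\}$ are \emph{valid} if $h(t)=0$, $h(s)=n$, and $h(u)\le h(v)+1$ for every residual edge $(u,v)$. A residual edge is \emph{admissible} if equality holds. The \emph{exact} height of a node is its distance to $t$ in $G_f$, or $n$ if it cannot reach $t$. Exact heights are valid, and valid heights never exceed them. A node is \emph{active} if it has positive excess and height less than $n$.

Algorithm~\ref{alg:pr} is the main loop of~\cite[Algorithm 2]{DVW}, with the usual implementation choices written out. Each node has a fixed adjacency list, which is part of the input. Taking the first admissible edge in this list is what the current-edge implementation of~\cite{GT} does.

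\begin{algorithm}[ht]
\caption{Warm-started Push-Relabel with optional heuristics}\label{alg:pr}
\begin{algorithmic}[1]
\State \textbf{Input}: Network $G$, a cut-saturating pre-flow $f$
\State Set $h$ to the exact heights
\While{there is an active node}
  \State Select an active node $u$
  \While{$\exc_f(u)>0$ and $u$ has an admissible edge}\label{line:start}
    \State Push $\min\{\exc_f(u),c_f(u,v)\}$ along the first admissible edge $(u,v)$
  \EndWhile
  \If{$\exc_f(u)>0$}
    \State Relabel: $h(u)\gets\min\{n,\,1+\min_{v:\,c_f(u,v)>0}h(v)\}$\label{line:end}
    \State \emph{Gap relabeling}: if no node has height $\theta$, where $0<\theta<n$, set all heights above $\theta$ to $n$
    \State \emph{Global relabeling}: after every $n$-th relabel, set $h$ to the exact heights
  \EndIf
\EndWhile
\State \textbf{Output}: The cut whose $t$-side is the set of nodes that can reach $t$ in $G_f$
\end{algorithmic}
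\end{algorithm}

Lines~\ref{line:start}--\ref{line:end} form a \emph{discharge} of $u$. The \emph{lowest-label} and \emph{highest-label} rules select an active node of minimum and maximum height, respectively. The \emph{FIFO} rule keeps the active nodes in a queue and selects its head. A node joins the tail when it becomes active, or when it is still active after its own discharge. The period of $n$ relabels for global relabeling is the one used in~\cite{CG}.

Heights stay valid and never decrease, and the output is a minimum cut~\cite{GT,DVW}. We call any increase of one node's height a \emph{lift}, whether it is caused by a relabel or by a heuristic. There are at most $n^2$ lifts. Gap relabeling lifts each node at most once. It never lifts a node that can reach $t$, because heights drop by at most one along each edge of a residual path.

\medskip\noindent
\textbf{Cost.} We charge one unit for each discharge and one for each height that is recomputed.

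\begin{definition}
The \emph{cost} of an execution is the number of discharges plus $n$ times the number of computations of exact heights, including the initial one.
\end{definition}

The cost is a lower bound on the running time, and on bounded-degree networks the two agree up to a constant factor. The proof in~\cite{DVW} counts pushes and relabels, and every discharge contains at least one of these.

\subsection{Technical contribution}

Our main result determines the worst case of each selection rule under each combination of heuristics.

\begin{theorem}\label{thm:main}
Let $2\le\eta\le n$. The maximum cost of Algorithm~\ref{alg:pr}, over $n$-node networks and cut-saturating pre-flows with error $\eta$, is as follows, whether or not gap relabeling is used.
\begin{center}
\begin{tabular}{l|cc}
\hline
Selection rule & Without global relabeling & With global relabeling\\
\hline
Lowest-label & $\Theta(n^2)$ & $\Theta(\eta n)$\\
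FIFO & $\Theta(\eta n^2)$ & $\Theta(\eta^2 n)$\\
Highest-label & $\Theta(\eta n^2)$ & $\Theta(\eta n^2)$\\
\hline
\end{tabular}
\end{center}
All the lower bounds hold on networks with $O(n+\eta^2)$ edges.
\end{theorem}

When $\eta=1$, every rule has cost $O(n)$, since a single active unit follows a shortest path to $t$. A second unit is therefore enough to make highest-label selection quadratic.

The lower bounds in the last two rows use particular adjacency lists. The next theorem does not depend on them. It shows that lowest-label selection is optimal in both columns, and that highest-label selection cannot be tuned to match it.

\begin{theorem}\label{thm:robust}
Allow the algorithm to choose among admissible edges arbitrarily, and to perform global relabelings at any times it likes. For $2\le\eta\le n$, each of the following holds on some instance with $n$ nodes, $O(n)$ edges and error $\eta$.
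\begin{enumerate}
\item[(a)] Every execution, under any selection rule, has cost $\Omega(\eta n)$.
\item[(b)] Every execution with no global relabeling has cost $\Omega(n^2)$.
\item[(c)] For $\eta=2$, every highest-label execution has cost $\Omega(n^{3/2})$.
\end{enumerate}
\end{theorem}

We obtain two consequences for running times. The first improves the bound of~\cite{DVW} whenever $m=o(n^2)$. On their image networks, the improvement is a factor of $n$.

\begin{corollary}\label{cor:time}
Suppose a global relabeling is also triggered once the relabels since the previous one have scanned $m$ edges. Then lowest-label Push-Relabel, given a prediction with error $\eta$, finds a maximum flow and a minimum cut in time $O(\eta m)$.
\end{corollary}

The second shows that the heuristics do not improve the classical worst-case bounds.

\begin{corollary}\label{cor:cold}
For $n\le m\le n^2$, there are networks with $n$ nodes and $O(m)$ edges on which cold-started highest-label Push-Relabel with both heuristics makes $\Omega(n^2\sqrt m)$ discharges. There are $n$-node networks on which cold-started FIFO Push-Relabel with both heuristics makes $\Omega(n^3)$ discharges.
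\end{corollary}

The upper bounds require a different way to count pushes. The potential $\sum_u\exc_f(u)h(u)$ used in~\cite{DVW} charges a lift in proportion to its size. Global relabeling reduces the number of lifts, but their total size can still be of order $n^2$. We show that size is irrelevant: a lift needs to be charged only at the level where it starts and the level where it ends. The reason is that a node which has jumped past a level cannot have received net flow from the nodes still below it. We combine this with the observation that, once heights are exact, the lowest unit of excess has a clear path to $t$.

Highest-label selection can leave that unit waiting. In our lower bound, the leading unit advances one edge and saturates it, which makes the heights of all nodes behind it too small by $2$. The remaining excess then corrects these heights one relabel at a time before the leading unit moves again. We arrange for the excess to split and merge along the way, so that each relabel causes $\Omega(\eta)$ discharges on average. A global relabeling cuts short only one such trip, and there are $\Omega(n)$ of them.

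\subsection{Related work}

Warm starts from predicted flows were analyzed for augmenting-path algorithms by Polak and Zub~\cite{PZ} and by Davies, Moseley, Vassilvitskii and Wang~\cite{DMVW}. Augmenting paths also need only $O(m)$ time per unit of error. Maximum flow can be computed from scratch in almost-linear time~\cite{CKLPGS}, and a recent preprint gives near-linear time~\cite{Wice}. Our results concern Push-Relabel itself, for which~\cite{DVW} is the closest work.

Cheriyan and Maheshwari~\cite{CM} proved that $O(n^2\sqrt m)$ and $O(n^3)$ are tight for highest-label and FIFO selection without heuristics. The AK networks of Cherkassky and Goldberg~\cite{CG} force quadratic time on implementations that use the heuristics, with a flow value that grows with $n$. We know of no earlier proof that the classical bounds are tight with both heuristics, and of no earlier tight bounds in terms of the total excess. Excess scaling~\cite{AO} achieves time $O(nm+n^2\log U)$ for capacities at most $U$, but it changes the amounts pushed as well as the selection rule.

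Goldberg and Kennedy~\cite{GK} proved that global updates improve Push-Relabel for bipartite matching and assignment. For matching they use lowest-label selection, and Lemma~\ref{lem:progress} adapts their idea that an update forces flow to reach the sink. Lowest-label selection also appears in the local flow algorithm of Henzinger, Rao and Wang~\cite{HRW}.

Our lower bounds use three earlier ideas. Repeatedly splitting excess over parallel paths comes from~\cite{CM}. Saturating a complete bipartite graph in alternating directions comes from Zadeh~\cite{Zadeh}. Moving excess uphill by alternating pushes and relabels appears in an example of Shekhovtsov and Hlav\'a\v{c}~\cite[Appendix A]{SH}, which needs quadratically many steps with a single active node. Theorem~\ref{thm:robust}(b) is a simple statement of the same kind, included to complete the table.

\section{Upper Bounds With and Without Global Relabeling}

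\subsection{Counting pushes one level at a time}

Fix $\theta\in\{0,\dots,n-2\}$. A push \emph{crosses} $\theta$ if it goes from height $\theta+1$ to height $\theta$. A lift \emph{touches} $\theta$ if it starts at height $\theta$ or ends at height $\theta+1$. Every push crosses exactly one level. Every lift, however large, touches at most two.

\begin{lemma}\label{lem:level}
Consider an interval of the execution in which no lift touches $\theta$. Let $a$ be the amount of flow that $t$ receives during the interval. Let $e$ be the total excess on nodes of height at most $\theta$ at its end. Then the total amount pushed across $\theta$ during the interval is at most $a+e$.
\end{lemma}

\begin{proof}
Let $h_0$ and $h_1$ be the heights at the start and at the end. Partition $V$ into
\[
X=\{v:h_1(v)\le\theta\},\qquad Y=\{v:h_0(v)>\theta\},\qquad Z=\{v:h_0(v)\le\theta<h_1(v)\}.
\]
We bound from below the net flow into $X$ during the interval.

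Suppose a push from $u$ to $v$ crosses $\theta$. Then $u\in Y$, since otherwise an earlier lift of $u$ in the interval ended at $\theta+1$. Also $v\in X$, since otherwise a later lift of $v$ in the interval starts at $\theta$. No push goes from $X$ to $Y$, because $X$ is below $Y$ throughout. So the net flow from $Y$ to $X$ is at least the amount pushed across $\theta$.

Now take $z\in Z$ and $v\in X$. The last lift of $z$ did not end at $\theta+1$, so $h_1(z)\ge\theta+2$. If the net flow from $v$ to $z$ during the interval were positive, then $(z,v)$ would be residual at the end. Validity would give $h_1(z)\le h_1(v)+1\le\theta+1$, a contradiction. So the net flow from $Z$ to $X$ is nonnegative.

Finally, the net flow into $X$ equals $a$ plus the change in the total excess of $X\setminus\{t\}$, and this is at most $a+e$.
\end{proof}

Summing over the levels gives bounds that depend only on the number of lifts.

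\begin{lemma}\label{lem:count}
Consider an interval of the execution that contains $R$ lifts.
\begin{enumerate}
\item[(i)] Under any selection rule, the total amount pushed is at most $\eta(n+2R)$. Hence there are at most $\eta(n+2R)+R$ discharges.
\item[(ii)] Under lowest-label selection, there are at most $(\eta+1)n+3R$ discharges.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_\theta$ count the lifts that touch $\theta$, so that $\sum_\theta R_\theta\le2R$. A discharge with no push contains a relabel, so there are at most $R$ such discharges.

For (i), the lifts touching $\theta$ cut the interval into at most $1+R_\theta$ parts. In each part, Lemma~\ref{lem:level} bounds the amount pushed across $\theta$ by $a+e\le\eta$. Sum over $\theta$, and note that every push moves at least one unit.

For (ii), consider two consecutive discharges among those that push across $\theta$, and take the interval from the start of the first to the start of the second. At its end, a lowest active node has height $\theta+1$, so $e=0$. By Lemma~\ref{lem:level}, this interval contains either a lift touching $\theta$ or a push into $t$. For fixed $\theta$ these intervals are disjoint, and there are at most $\eta$ pushes into $t$. So at most $1+R_\theta+\eta$ discharges push across $\theta$. Summing over $\theta$ proves the claim.
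\end{proof}

\subsection{Progress after a global relabeling}

Let $\mu$ denote the minimum height of an active node.

\begin{lemma}\label{lem:progress}
From a global relabeling until the next push into $t$, the value $\mu$ never increases, and no node of height at most $\mu$ is lifted by a heuristic. In this period, every discharge at height $\mu$ decreases $\mu$ or pushes into $t$.
\end{lemma}

\begin{proof}
We maintain the invariant that every node $v\ne t$ with $h(v)\le\mu$ has an admissible edge. It holds when heights are exact. While it holds, these nodes have admissible paths to $t$. Their heights are therefore exact, and neither heuristic changes them.

A discharge above height $\mu$ does not remove excess from these nodes or destroy their admissible edges. It pushes only to nodes of height at least $\mu$. So it preserves both $\mu$ and the invariant.

A discharge at height $\mu$ begins with a push, by the invariant. Unless this push goes to $t$, it activates a node of height $\mu-1$. The nodes of height at most $\mu-1$ keep their admissible edges, so the invariant holds for the new minimum.
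\end{proof}

\begin{lemma}\label{lem:upper}
With global relabeling, the cost is $O(\eta n)$ under lowest-label selection and $O(\eta^2n)$ under FIFO selection.
\end{lemma}

\begin{proof}
Cut the execution after every iteration of the main loop that pushes into $t$. This gives at most $\eta+1$ \emph{stages}. The \emph{first part} of a stage ends with its first global relabeling, or is the whole stage if there is none. The rest is its \emph{second part}. A first part contains at most $n$ relabels, at most $n$ lifts by gap relabeling, and at most $n$ lifts by global relabeling.

Under lowest-label selection, a second part has at most $n$ discharges by Lemma~\ref{lem:progress}. The whole execution therefore has at most $2n(\eta+1)$ relabels and at most $2(\eta+1)$ global relabelings. It thus has $O(\eta n)$ lifts, and Lemma~\ref{lem:count}(ii) gives $O(\eta n)$ discharges.

Under FIFO selection, a first part has $O(\eta n)$ discharges by Lemma~\ref{lem:count}(i). The queue holds at most $\eta$ nodes. So in a second part, a node of height $\mu$ is selected within every $\eta$ discharges, and Lemma~\ref{lem:progress} limits the part to $\eta n$ discharges. The total is $O(\eta^2n)$. The cost of the global relabelings is at most the number of relabels, so it obeys the same bound.
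\end{proof}

\subsection{From cost to running time}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
First let the prediction be a cut-saturating pre-flow, and define stages as above. The first part of a stage has at most $n$ relabels, which scan $O(m)$ edges because of the additional trigger. The second part discharges nodes at strictly decreasing heights, so it relabels each node at most once. Each stage therefore has $O(n)$ relabels, which scan $O(m)$ edges, and $O(1)$ global relabelings. By Lemma~\ref{lem:count}(ii), there are $O(\eta n)$ discharges in total.

With current-edge pointers, the list of a node is traversed at most once between consecutive events that relabel it or recompute all heights. This takes $O(\eta m)$ time and accounts for the saturating pushes. Each discharge has at most one other push. Keeping nodes in buckets by height supports selection and gap relabeling within the same bound, since a discharge decreases $\mu$ by at most one.

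To obtain a flow, run the same procedure on the residual network with $s$ as the sink. Every node with excess can reach $s$, so this returns all remaining excess. For a general prediction, use this routine for each of the constantly many instances in the reduction of~\cite[Section 3]{DVW}. If $\eta$ is unknown, the doubling in~\cite[Appendix A.1]{DVW} costs only a constant factor.
\end{proof}

\section{Lower Bounds for Highest-label and FIFO Selection}\label{sec:lower}

We use the following conventions in this section and the next. An \emph{infinite} edge has capacity $4\eta n^2$. By Lemma~\ref{lem:count}(i), whose proof does not depend on tie-breaking or on the schedule of global relabelings, its residual capacity always exceeds $\eta$. A \emph{pipe} is a pair of opposite infinite edges.

The source has a single edge $(s,r)$, of capacity $\eta$. The prediction saturates this edge and is zero elsewhere, so it has error $\eta$. It is also the usual cold-start pre-flow. We pad each network to exactly $n$ nodes with a path of pipes attached to $t$, which never receives flow. We may assume $n\ge64$.

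\subsection{A gadget that is expensive to raise}

Set $k=\lceil\eta/64\rceil$ and $\ell=\lfloor n/(16k)\rfloor$. For $2\le\eta\le n$ we have
\[
k\le\eta/2,\qquad \ell\ge2,\qquad 2k\ell\le n/8,\qquad k^2\ell=\Omega(\eta n).
\]
The gadget has $2k\ell+2$ nodes and $O(k\ell+k^2)$ edges.
\begin{itemize}
\item There are \emph{feet} $a_1,\dots,a_{k+1}$ and $b_1,\dots,b_{k+1}$, with a pipe between every $a_i$ and every $b_j$. The \emph{root} $r=b_{k+1}$ is the only node with neighbors outside the gadget.
\item For $j\le k$, the \emph{tower} $A_j$ is a path of $\ell$ nodes joined by pipes, running from its foot $a_j$ up to its \emph{top} $a'_j$. Likewise, the tower $B_j$ runs from $b_j$ up to $b'_j$.
\item For all $i,j\le k$, there is an edge $(a'_i,b'_j)$ of capacity $1$.
\end{itemize}
A node first lists its upper neighbor in its tower, if it has one. A foot then lists the opposite feet, and a top lists the opposite tops, in order of increasing index. The lower neighbor in the tower comes last. The root lists $a_1,\dots,a_{k+1}$ before its outside neighbors.

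Define the \emph{depth} by $d(r)=0$, $d(a_i)=1$, and $d(b_j)=2$ for $j\le k$, increasing by one with each step up a tower. Every edge joins consecutive depths, and every node other than $r$ has a pipe to a node of smaller depth. So, whatever the flow, the exact height of $v$ is that of $r$ plus $d(v)$, provided $r$ can reach $t$.

We call the gadget \emph{tidy} if, for every $j$, the indices $i$ for which $(a'_i,b'_j)$ carries flow form an initial segment of $1,\dots,k$, possibly empty. The zero flow is tidy. We call the gadget \emph{ready at height $H$} if it is tidy, all its nodes satisfy $h(v)=H+d(v)$, and its only excess is at $r$ and amounts to at least $k$.

\begin{lemma}\label{lem:tour}
Use highest-label or FIFO selection. Suppose the gadget is ready at height $H$, and $r$ is now relabeled to $H+2$. Assume that, until the gadget is next ready, no outside node is relabeled or pushes to $r$. If global relabeling is used, assume also that the exact height of $r$ is $H+2$ during this time.

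Then the gadget becomes ready at height $H+2$, with the same excess, after each of its nodes has been relabeled at most once. If no global relabeling intervenes, this takes at least $k^2\ell$ discharges.
\end{lemma}

We call this part of the execution a \emph{tour}.

\begin{proof}
Call $v$ \emph{raised} once its height is $H+d(v)+2$. We use two observations.

First, suppose all the gadget's excess is at one node, and every neighbor of that node is exactly one higher. Then the node is relabeled by $2$, and all its residual edges become admissible.

Second, suppose all active gadget nodes have the same height, and each has an admissible infinite edge. Then both rules empty all of these nodes before discharging any gadget node one level lower. For FIFO, this is because newly active nodes join the tail of the queue. So the excess descends level by level.

Assume for now that no global relabeling occurs. The root pushes everything to $a_1$. The tour then proceeds in rounds.

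\emph{Round $A_j$, for $j=1,\dots,k$.} At the start, all excess is at $a_j$. The raised nodes are $r$ and the towers $A_1,\dots,A_{j-1}$, and all unit edges out of $a'_1,\dots,a'_{j-1}$ carry flow. The gadget is tidy.

The first observation applies to each node of $A_j$ in turn, so the excess climbs $A_j$ and raises it. Since there are at least $k$ units, $a'_j$ saturates all its empty unit edges. It pushes any remainder down its own tower. The gadget is still tidy, and all excess is now at height $H+\ell+1$.

Suppose $b'_x$ has just received a unit. Then $(a'_j,b'_x)$ was empty, so by tidiness $(a'_i,b'_x)$ is empty for every $i>j$. The tops $a'_i$ with $i\le j$ are raised and lie above $b'_x$. Hence $b'_x$ has no admissible edge to a top, and it pushes down its tower.

The excess now descends level by level. The part in $A_j$ passes from $a_j$ to $b_1$. The first admissible edge of every $b_x$ with $x\le k$ leads to $a_{j+1}$. So all excess gathers at $a_{j+1}$ before that node is discharged.

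After round $A_k$, the node $a_{k+1}$ is raised by the first observation, and it pushes everything to $b_1$. At this point all $k^2$ unit edges carry flow.

\emph{Round $B_j$, for $j=1,\dots,k$.} At the start, all excess is at $b_j$. The nodes not yet raised are those of $B_j,\dots,B_k$, and all unit edges into $b'_j,\dots,b'_k$ carry flow.

The excess climbs $B_j$ and raises it. Then $b'_j$ pushes one unit back to each of $a'_1,\dots,a'_k$, and pushes any remainder down its own tower. The gadget is still tidy, and all excess is at height $H+\ell+2$.

No $a'_i$ has an admissible edge to a top $b'_x$: if $x\le j$ then $b'_x$ is higher, and if $x>j$ then the edge is saturated. So one unit descends each of $A_1,\dots,A_k$, which takes $k\ell$ discharges. The remainder passes from $b_j$ to $a_1$. The first admissible edge of every $a_i$ leads to $b_{j+1}$, so all excess gathers there.

After round $B_k$, the excess is at $b_{k+1}=r$, and every node has been raised exactly once. The $B$-rounds contain at least $k^2\ell$ discharges.

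\emph{Interruption.} A global relabeling can occur only immediately after one of the relabels above. At that moment all excess is at one node, and the gadget is tidy. The global relabeling raises every remaining node. Each node other than $r$ then has an admissible infinite edge, so the excess descends level by level to $r$ with no further relabel. It uses unit edges only if it starts at some $b'_j$. In that case it empties all unit edges into $b'_j$, so the gadget remains tidy.
\end{proof}

\subsection{Highest-label selection}

We now force $\Omega(n)$ tours before any flow reaches $t$.

\begin{lemma}\label{lem:highest}
There is an instance with error $\eta$ and $O(n+\eta^2)$ edges on which highest-label selection makes $\Omega(\eta n^2)$ discharges, under every combination of the two heuristics.
\end{lemma}

\begin{proof}
Let $K=\lfloor n/16\rfloor$. Take a path of pipes $t=u_0,u_1,\dots,u_{3K}=r$, and attach the gadget at $r$. For $1\le i\le K$, add a \emph{shortcut} $e_i=(u_{3i},u_{3i-3})$ of capacity $1$. For $0<x<3K$, the list of $u_x$ begins with $u_{x+1}$. Every node other than $s$ can always reach $t$, so gap relabeling never acts.

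Let $h_i$ denote the exact heights when $e_{i+1},\dots,e_K$ are saturated and the other shortcuts are empty. On the path,
\[
h_i(u_{3j-2})=h_i(u_{3j})=j,\quad h_i(u_{3j-1})=j+1\quad(1\le j\le i),\qquad
h_i(u_x)=x-2i\quad(x\ge3i).
\]
Thus $h_{i-1}=h_i+2$ on $u_{3i},\dots,u_{3K}$ and on the gadget, and $h_{i-1}=h_i$ elsewhere.

Say that the algorithm is in \emph{state $i$} if the shortcuts are as just described, $h=h_i$, the gadget is tidy, and all $\eta$ units are at $u_{3i}$. It starts in state $K$. We show that it passes from state $i\ge1$ to state $i-1$.

The only admissible edge of $u_{3i}$ is $e_i$. The node pushes one unit along it, after which the exact heights are $h_{i-1}$. It is then relabeled to $i+2$. The unit at $u_{3i-3}$ has height $i-1$. The other $\eta-1\ge k$ units will stay at height at least $i$ until they join it, so it is not selected in the meantime.

These $\eta-1$ units climb toward $r$. When they arrive at $u_x$ with $3i<x\le3K$, its neighbors along pipes are all exactly one higher. A shortcut out of $u_x$ is saturated, and a reversed shortcut leads to a node that is three higher. So $u_x$ is relabeled by $2$, and if $x<3K$ it pushes everything to $u_{x+1}$.

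The relabel of $r$ starts a tour, and the hypotheses of Lemma~\ref{lem:tour} hold. After the tour, $h=h_{i-1}$. If a global relabeling occurs before $r$ is relabeled, then $h=h_{i-1}$ at once, and the flow in the gadget is unchanged. In either case, the only admissible edge of each $u_x$ with $x>3i-3$ now leads to $u_{x-1}$. The $\eta-1$ units descend to $u_{3i-3}$, which gives state $i-1$.

Each of the $K$ transitions relabels every node at most once, so it has at most $3K+2k\ell+2\le n/2$ relabels. There are therefore at most $K/2$ global relabelings in total. At least $K/2$ transitions contain an uninterrupted tour, and together they make at least $Kk^2\ell/2=\Omega(\eta n^2)$ discharges.
\end{proof}

For $\eta=2$, the path alone gives a quadratic cost, whatever the period of global relabeling. Indeed, the transition from state $i$ contains either a global relabeling or at least $3(K-i)$ relabels. The path with its shortcuts is a chain of $4$-cycles. Drawing these alternately above and below a line embeds it in a grid with three rows. So the quadratic behavior already occurs on pixel grids, the graphs used for image segmentation.

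\subsection{FIFO selection}

FIFO selection does not keep the leading unit waiting, so here we spend one unit to start each tour. For $1\le q\le K$, the \emph{$(K,q)$-ladder} consists of
\begin{itemize}
\item a directed path of infinite edges $v_{2K}\to\dots\to v_1\to v_0=t$;
\item an edge $(r,v_{2i})$ of capacity $1$ for each $0\le i<q$;
\item an infinite edge $(r,v_{2K})$.
\end{itemize}
The height of $v_x$ is $x$ throughout any execution. It starts at $x$, never decreases, and never exceeds the distance to $t$. An edge $(v_x,r)$ is residual only after $r$ has reached height $x+1$, so it is never admissible. Hence flow that enters the path descends to $t$ without a relabel.

We use two choices of parameters:
\[
\text{the \emph{long} ladder: } K=\lfloor n/16\rfloor,\ q=1;\qquad
\text{the \emph{full} ladder: } K=q=\min\{\lfloor\eta/2\rfloor,\lfloor n/16\rfloor\}.
\]

\begin{lemma}\label{lem:fifo}
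There are instances with error $\eta$ and $O(n+\eta^2)$ edges on which FIFO selection makes $\Omega(\eta n^2)$ discharges without global relabeling, and $\Omega(\eta^2n)$ discharges with it. Gap relabeling does not affect either bound.
\end{lemma}

\begin{proof}
Attach the gadget to $r$. Use the long ladder without global relabeling and the full ladder with it. Again, every node other than $s$ can always reach $t$, so gap relabeling never acts.

Initially the gadget is ready at height $1$. Suppose it is ready at height $2i+1$ for some $i<K$, and exactly the first $\min\{i,q\}$ unit edges of the ladder are saturated. When $r$ is discharged, it pushes one unit to $v_{2i}$ if $i<q$, and it has no other admissible edge. It retains at least $\eta-q\ge k$ units and is relabeled to $2i+3$. On the full ladder, this is its exact height. By Lemma~\ref{lem:tour}, the gadget becomes ready at height $2i+3$.

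There are thus $K$ tours. Without global relabeling, they make at least $Kk^2\ell=\Omega(\eta n^2)$ discharges. With global relabeling, at most $K/2$ tours are interrupted, because each has at most $n/2$ relabels. In this case $K=\Omega(\eta)$, so the remaining tours make $\Omega(\eta^2n)$ discharges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cold}]
The predictions in this section are cold-start pre-flows. Take $\eta=\lfloor\sqrt m\rfloor$ in Lemma~\ref{lem:highest} and $\eta=n$ in Lemma~\ref{lem:fifo}.
\end{proof}

\section{Lower Bounds for Arbitrary Tie-breaking}

We now replace the gadget by a \emph{star}, which consists of $\lfloor n/2\rfloor$ leaves joined to $r$ by pipes. Validity keeps the height of every leaf within $1$ of $h(r)$.

\begin{lemma}\label{lem:star}
Suppose $r$ can reach $t$ throughout an interval in which $h(r)$ increases by at least $4$. Then the interval has cost at least $\lfloor n/2\rfloor$.
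\end{lemma}

\begin{proof}
Every leaf is lifted in the interval. Gap relabeling cannot lift it, since it can reach $t$. So either a global relabeling occurs or every leaf is relabeled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(a) and (b)]
Attach the star to either ladder. All nodes other than $s$ can always reach $t$, so the execution ends only when $t$ has received all $\eta>q$ units. Some push must therefore use $(r,v_{2K})$, and at that time $h(r)=2K+1$.

For (a), use the full ladder. By validity, every unit edge of the ladder is saturated by that time. So $r$ has taken each of the heights $1,3,\dots,2K+1$. By Lemma~\ref{lem:star}, the cost is at least $n+\lfloor K/2\rfloor\lfloor n/2\rfloor=\Omega(\eta n)$.

For (b), use the long ladder. Every leaf rises from height $2$ to height at least $2K$, by relabels alone. A relabel takes a leaf from height at least $h(r)-1$ to height $h(r)+1$. So there are at least $(K-1)\lfloor n/2\rfloor=\Omega(n^2)$ relabels.
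\end{proof}

For part (c), we make the trailing unit return to $r$ whichever admissible edges it takes.

\begin{proof}[Proof of Theorem~\ref{thm:robust}(c)]
Let $K=\lfloor\sqrt n/5\rfloor$. Take a directed path $z_1\to\dots\to z_K\to z_{K+1}=t$, whose edges $g_i=(z_i,z_{i+1})$ have capacity $1$. For each $i\le K$, add \emph{leg} $i$, a directed path of $5i$ infinite edges from $r$ to $z_i$ with new interior nodes. Attach the star to $r$. This uses fewer than $n$ nodes. The initial height of $z_i$ is $K+1-i$, and the route from $r$ to $t$ through leg $i$ has length $\rho_i=K+1+4i$.

Period $i$ begins just after the first push along $g_{i-1}$, or at the start if $i=1$. It ends with the first push along $g_i$. We show by induction that, at its beginning, no edge $g_j$ and no leg $j$ with $j\ge i$ has been used. Moreover, if $i\ge2$, the two units are then at $z_i$ and $z_{i-1}$. We also show that $r$ pushes into leg $i$ during period $i$, at height $\rho_i$.

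As long as $g_i,\dots,g_K$ are unused, the nodes of legs $i,\dots,K$ other than $r$ keep their initial heights. Validity along leg $i$ gives $h(r)\le\rho_i$, so $r$ cannot push into a later leg. Until $g_i$ is used, both units therefore stay in the star and in legs $1,\dots,i$. Every node there other than $z_i$ is higher than $z_i$, since this was true initially.

A node with excess can reach $s$, hence $r$, and hence $t$ through leg $i$. So both units stay active, and the execution cannot end before $z_i$ is selected. Under highest-label selection, this happens only when $z_i$ holds both units. Its only admissible edge is then $g_i$. It pushes one unit along this edge, which gives the induction hypothesis for $i+1$.

For $i\ge2$, the edge $g_{i-1}$ stays saturated until $z_i$ is discharged. So for every $i$, at least one unit reached $z_i$ through leg $i$. It entered the leg from $r$, at a time when $h(r)=\rho_i$.

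Thus $r$ takes each of the heights $\rho_1,\dots,\rho_K$ while it can still reach $t$. Consecutive values differ by $4$, so Lemma~\ref{lem:star} gives cost at least $(K-1)\lfloor n/2\rfloor=\Omega(n^{3/2})$.
\end{proof}

It remains to assemble the table.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $n^2$ lifts, and hence at most $n$ global relabelings. Lemma~\ref{lem:count} therefore bounds the cost by $O(\eta n^2)$ for every rule, and by $O(\eta n+n^2)=O(n^2)$ for lowest-label selection. Lemma~\ref{lem:upper} gives the two remaining upper bounds. The lower bounds for the three rows are Theorem~\ref{thm:robust}(a) and (b), Lemma~\ref{lem:fifo}, and Lemma~\ref{lem:highest}, respectively. Each of these statements holds both with and without gap relabeling.
\end{proof}

\section{Conclusions}

The worst-case benefit that Push-Relabel draws from a prediction depends on global relabeling and on how soon the lowest active node is selected. Gap relabeling does not change it. Lowest-label selection with global relabeling has optimal cost $\Theta(\eta n)$, whereas the customary highest-label rule can be slower by a factor of $n$.

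These are worst-case statements, and they are consistent with the speedups measured in~\cite{DVW}. We have run no experiments. It would be useful to know whether the reversal appears on real image sequences when predictions are accurate. Two theoretical questions also remain. At $\eta=2$, the worst-case cost of highest-label selection under the best tie-breaking lies between order $n^{3/2}$ and order $n^2$, and we do not know its value. We also do not know whether the bound $\Omega(\eta n^2)$ survives a random ordering of the adjacency lists.

\end{document}
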